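# Boosting refutation by rare events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random restarts help a backtrack algorithm to find a solution. We ask whether they can help it to prove that there is none, and we answer for plain backtracking (no propagation, no learning) on a fixed typical instance. For vertex cover on sparse random graphs, restarts gain no exponential factor if a new random vertex is drawn at every node. If instead one random order is drawn per run, they gain an exponential factor throughout the uncoverable phase. In that case, optimal restarts multiply the exponent by a factor tending to $2(1-e^{-1/2})\approx0.787$ at bounded connectivity and vanishing density of marks. The factor tends to one at large connectivity and fixed density. For random $k$-SAT with $k\ge3$ and large clause density $\Delta$, restarting the order lowers the exponent from $\Theta(\Delta^{-1/(k-1)})$ to $\Delta^{-1/(k-2)+o(1)}$, and no order does better.

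---

The running time of a randomized search can change by orders of magnitude from one run to the next, and restarts turn this variability into speed [1]. Montanari and Zecchina [2] gave a large deviation account of the effect for vertex cover (VC). They identified two useful kinds of luck: the first descent may follow an atypical trajectory, and the subproblem it reaches may be atypically solvable. Both need an instance that has a solution. The size $e^{N\Omega}$ of the tree that refutes an unsolvable problem enters their formulas as a fixed number, although they note that other fluctuations exist.

In this letter we determine how far their strategy extends to unsolvable instances, where the size of that tree is the only thing that can fluctuate. We prove that their algorithm cannot be exponentially boosted there. A variant with exactly the same mean running time can be, and in a limiting regime we compute its whole trade-off between cutoff and number of restarts. For satisfiability, the factor gained in the exponent is unbounded.

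Earlier analyses of restarts on random instances deal with the solvable side. These include the physical calculations for 3-SAT [3,4] and the rigorous heavy tails for coloring [5]. Experiments find that heavy tails disappear as instances become more constrained [6]. Restarts are known to give an exponential advantage on certain constructed unsatisfiable formulas, which have small backdoors, for a clause-learning solver [7]. The instances below are random and need exponential trees under every variable order. We know of no previous proof of a gain in this setting.

Consider a problem with $N$ binary variables. A backtrack algorithm keeps a partial assignment only if it passes some test, and we then call it *live*. The family $\mathcal K$ of live assignments is closed under unassigning variables. Write $\mathcal K_t$ for its members with $t$ assigned variables. At a live node the algorithm picks a free variable and tries both values.

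Let $T$ be the number of live nodes in the whole tree. On an unsolvable instance all of them are visited, whichever value is tried first, so $T$ is the running time up to a polynomial factor. There are two natural ways to pick variables at random.

**(I)** In a *redrawn* run, every node picks a uniform free variable, independently of the other nodes. This is the procedure of Refs. [2,8].

**(II)** In an *ordered* run, one uniform permutation $\pi$ is drawn at the start, and every branch follows it. The count of leaves in Ref. [8], which uses one subgraph per level, corresponds to this version.

In both versions a given member of $\mathcal K_t$ is reached with probability $\binom Nt^{-1}$. They therefore have the same mean,
$$
\mu=\sum_t\mu_t,\qquad \mu_t=|\mathcal K_t|\Big/\binom Nt . \tag{1}
$$

A restart renews the random numbers and keeps the instance. Accordingly, $P$ will denote probability over the run for a *fixed* instance. The abbreviation whp means "with probability tending to one as $N\to\infty$", all other parameters being fixed. The optimal cost with restarts is
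$$
R=\min_{\theta\ge1}\frac{\theta}{P(T\le\theta)} . \tag{2}
$$
Indeed, repeating the minimizing cutoff $\theta$ takes expected time at most $R$. Conversely, any schedule of cutoffs $\theta_1,\theta_2,\dots$ succeeds with probability at most $\sum_i\theta_i/R$, by the union bound (see Ref. [9]).

We now turn to VC. The graph $G$ is uniform among those with $N$ vertices and $L=\lfloor cN/2\rfloor$ edges, and there are $X=\lfloor xN\rfloor$ marks. An assignment is live if at most $X$ vertices are covered and no edge has two uncovered ends [4,8]. The minimum cover has size $(x_c(c)+o(1))N$ whp [10], and the uncoverable phase is $0<x<x_c(c)$.

When convenient, we let the $L$ edges have independent uniform endpoints. This multigraph is simple with probability bounded away from zero, and it is then uniform. Statements that hold for it whp therefore also hold for $G$.

**Theorem 1.** *Let $c>0$, $0<x<x_c(c)$ and $\varepsilon>0$. There is $\gamma>0$ such that whp redrawn runs satisfy*
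$$
P(T<e^{-\varepsilon N}\mu)\le\exp(-e^{\gamma N}).
$$
*Consequently $e^{-\varepsilon N}\mu\le R\le4\mu$.*

Exponentially short runs are thus doubly exponentially rare. The proof rests on a lemma valid for any problem, which says that the mean of a redrawn tree is never carried by exponentially rare runs.

**Lemma.** *Let $\varepsilon>0$ and $N\ge N_0(\varepsilon)$. Take any family $\mathcal K$ on $n\le N$ variables that is closed under unassigning. Let $Z$ be the number of live nodes at depth $t$ in a redrawn run. If its mean $\mu_t$ is at least one, then $P(Z\ge\mu_t/8)\ge e^{-2\varepsilon N}$.*

*Proof.* View an assignment as a set of literals. We first prove an entropy inequality. Let $Y_1,\dots,Y_t$ list, in uniform order, a uniform member of a nonempty family $\mathcal F\subset\mathcal K_t$. With $H$ denoting entropy, put
$$
g(s)=H(\{Y_1,\dots,Y_s\})-\log\binom ns=\sum_{i\le s}\big[H(Y_i\mid Y_{<i})-\log(n-i+1)\big].
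$$
Condition on $Y_{<i}$, which leaves $d=n-i+1$ free variables. Then $Y_i$ and $Y_{i+1}$ have the same law $q$ and lie on different variables. Let $\bar q(v)$ be the mass of the variable $v$. Compare the law of $Y_{i+1}$ given $Y_i$ with $q$ conditioned to avoid the variable of $Y_i$. The inequalities of Gibbs and Jensen give
$$
H(Y_{i+1}\mid Y_i)-H(q)\le\sum_v\bar q(v)\log(1-\bar q(v))\le\log\Big(1-\sum_v\bar q(v)^2\Big)\le\log\frac{d-1}{d}.
$$
Hence $g$ is concave. Since $g(0)=0$,
$$
g(s)\ge\min\Big\{0,\ \log|\mathcal F|-\log\binom nt\Big\}. \tag{3}
$$

Next define a law $\hat P$ on trees with a marked live node at depth $t$, giving each such pair the weight $P(\text{tree})/\mu_t$. The marked path $\rho_0,\dots,\rho_t$ builds a uniform member of $\mathcal K_t$ in uniform order. Given this path, the subtrees hanging from it have their original laws.

Let $m(\rho)$ be the expected number of live descendants of $\rho$ at depth $t$. Let $\mathcal H_s$ consist of the $\rho\in\mathcal K_s$ with $m(\rho)>e^{\varepsilon N}\mu_t$. Since $\sum_{\rho\in\mathcal K_s}m(\rho)=\binom ns\mu_t$, we have $|\mathcal H_s|\le e^{-\varepsilon N}\binom ns$.

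We claim that $\hat P(\rho_s\in\mathcal H_s)\le1/(2N)$. Suppose not. Then there is a family $\mathcal F\subset\mathcal K_t$ of size at least $|\mathcal K_t|/(4N)$, each of whose members has at least a fraction $1/(4N)$ of its $s$-subsets in $\mathcal H_s$.

Fix such a member and a uniform $s$-subset of it. The number of swaps needed to bring the subset into $\mathcal H_s$ has Gaussian concentration on the scale $\sqrt N$, by Azuma's inequality. It vanishes with probability at least $1/(4N)$, so it is at most $N^{2/3}$ with probability $1-o(1)$. Only $|\mathcal H_s|e^{o(N)}$ assignments are that close to $\mathcal H_s$, out of at most $3^N$ in all. Thus $g(s)\le-\varepsilon N+o(N)$. But Eq. (3) gives $g(s)\ge-\log(4N)$, and the claim follows.

With $\hat P$-probability at least $1/2$, therefore, $m(\rho_s)\le e^{\varepsilon N}\mu_t$ for all $s<t$. Every possible child $\rho'$ of $\rho_s$ has $m(\rho')\le Nm(\rho_s)$. Given such a path, the mean of $Z$ is then at most $2N^2e^{\varepsilon N}\mu_t$, so
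$$
\hat P(Z\le4N^2e^{\varepsilon N}\mu_t)\ge1/4 .
$$
On trees, $\hat P$ has density $Z/\mu_t$ with respect to $P$. In particular $\hat P(Z<\mu_t/8)\le1/8$. Subtracting and returning to $P$ gives $P(Z\ge\mu_t/8)\ge e^{-\varepsilon N}/(32N^2)$. ∎

*Proof of Theorem 1.* We may assume $e^{-\varepsilon N}\mu\ge1$. Fix a small $\delta<x$. The squared degrees of $G$ sum to $O(N)$ whp. By Cauchy–Schwarz, there is $\eta\in(0,\delta/2)$ such that every set of at most $\eta N$ vertices has at most $\delta N/2$ neighbors.

Call a node a *fork* if the vertex chosen there has no uncovered neighbor. Follow every branch until it has passed $j=\lfloor\eta N\rfloor$ forks. At a node $\rho$ met on the way, let $B(\rho)$ consist of the assigned vertices and the neighbors of the uncovered ones. Each assigned vertex was chosen at a fork or is adjacent to an uncovered vertex, so $|B(\rho)|\le\delta N<X$. The marks do not run out, so forks have two live children and other nodes have one. Whatever the random choices, we reach $2^j$ nodes, whose subtrees are conditionally independent.

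Fix one such node $\rho$, and choose $t$ with $\mu_t\ge\mu/(N+1)$. From a member of $\mathcal K_t$, unassign the vertices of $B(\rho)$. Then unassign $\lceil\delta N\rceil$ covered vertices, or all of them if fewer remain. The result, joined with $\rho$, is live.

This map changes at most $3\delta N$ variables. It is therefore at most $e^{\zeta N}$-to-one, where $\zeta\to0$ as $\delta\to0$. We may also take $\zeta$ such that $\binom N{t'}\le e^{\zeta N}\binom Nt$ whenever $|t'-t|\le3\delta N$. By Eq. (1), some level of the subtree of $\rho$ has mean at least
$$
e^{-2\zeta N}\mu/(N+1)^2\ge8e^{-\varepsilon N}\mu ,
$$
provided $\delta$ is small enough.

Apply the Lemma with its parameter much smaller than $\eta$. Each subtree has at least $e^{-\varepsilon N}\mu$ nodes with probability at least $2^{-j/2}$. All of them fall short with probability at most $\exp(-2^{j/2})$, which is the stated tail bound. The bounds on $R$ follow from Eq. (2), from $\mu\le2^{N+1}$, and from Markov's inequality. ∎

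In an ordered run, one lucky draw benefits every branch at once. Making the beginning of the order denser by a relative amount $\delta$ costs a factor $e^{-O(\delta^2)N}$ in probability, while it lowers $\log T$ by an amount proportional to $\delta N$. The work lies in showing that such orders exist for a typical fixed graph.

**Theorem 2.** *Let $c>0$ and $0<x<x_c(c)$. There is $\gamma>0$ such that whp ordered runs satisfy $P(T\ge e^{\gamma N}R)=1-o(1)$.*

In particular $R\le2e^{-\gamma N}\mu$, so restarted ordered runs also beat every restart schedule for redrawn runs. The optimal cutoff is exponentially smaller than the typical running time. It is itself exponential, because the count of forks above holds for every choice of vertices.

*Proof.* Let $\mathbb P$ be the joint law of the multigraph and an independent order.

We begin with concentration. Adding an edge $uv$ lowers $T$ by a factor of at most $N+2$. To see this, take a node in which $u$ and $v$ are both uncovered, and cover $v$. If this uses $X+1$ marks, truncate the assignment just before its last covered vertex. Leave all other nodes alone. The images are live in the new graph, and each has at most $N+2$ preimages.

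Replacing one edge therefore changes $\log T$ by at most $\log(N+2)$, for every order. The same is then true of $\log R$. The law of $T$ under $\mathbb P$ is its law for any fixed order. By McDiarmid's inequality, both $\log T$ and $\log R$ lie whp within $o(N)$ of their means. Let $\theta$ be the median of $T$ under $\mathbb P$. It now suffices to find $\gamma'>0$ such that $\mathbb P(R\le e^{-\gamma'N}\theta)$ stays bounded away from zero.

Fix $a\in(1/2,1)$ with $1-a<x_c-x$, and let $A$ be the first $aN$ vertices of the order (we ignore rounding). Whp $G[A]$ has no cover of size $X$, so the tree depends only on the ordered graph $G[A]$.

Moreover, $T\ge e^{\eta N}$ whp for some $\eta>0$. Indeed, for small $s<x$, at least half of the first $sN$ vertices have no neighbor among those $sN$. They can be assigned freely once the others are covered.

Put $f=(1-a)/a$ on $A$ and $f=-1$ elsewhere, so that $|f|\le1$ and $\sum_vf(v)=0$. Define a second law $\mathbb Q$ as follows. The order is uniform, and given the order, the edges $(u,v)$ are independent with density $1+\delta f(u)f(v)$, where $\delta>0$ is small. Then
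$$
W=\frac{d\mathbb Q}{d\mathbb P}=\prod_{(u,v)}\big(1+\delta f(u)f(v)\big).
$$
Under $\mathbb Q$, the logarithm of each factor is bounded and has mean at most $\delta^2$. Hence $W\le e^{2\delta^2L}$ whp.

An edge falls inside $A$ with probability $a^2$ under $\mathbb P$ and $a^2+\delta(1-a)^2$ under $\mathbb Q$. In both cases it is uniform there. We can thus obtain $G[A]$ under $\mathbb Q$ from $G[A]$ under $\mathbb P$ by adding independent uniform edges, whp at least $\delta(1-a)^2cN/4$ of them.

Choose $\kappa>0$ so small that at most $e^{\eta N/2}$ nodes can have fewer than $\kappa N$ uncovered vertices. Any other node is killed by each new edge with probability at least $\kappa^2$. Put $b=c(1-a)^2\kappa^2/8$. By Markov's inequality, the new tree whp has size at most
$$
e^{\eta N/2}+Ne^{-2b\delta N}T\le e^{-b\delta N}T
$$
when $\delta$ is small. Writing $\theta'=e^{-b\delta N}\theta$, we get $\mathbb Q(T\le\theta')\ge1/2-o(1)$.

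Let $\mathcal G$ be the set of graphs for which $P(T\le\theta')\ge e^{-3\delta^2L}$. Then
$$
\mathbb Q\big(G\notin\mathcal G,\ T\le\theta',\ W\le e^{2\delta^2L}\big)\le e^{-\delta^2L},
$$
and so $\mathbb Q(\mathcal G)\ge1/3$.

It remains to return to $\mathbb P$. Let $\overline W(G)$ be the average of $W$ over orders. Take two independent orders, with sets $A,A'$ and functions $f,f'$, and put
$$
r=\frac1N\sum_vf(v)f'(v)=\frac{|A\cap A'|}{a^2N}-1 .
$$
Then $\mathbb E\,\overline W^2=\mathbb E(1+\delta^2r^2)^L\le\mathbb E\,e^{L\delta^2r^2}$. The hypergeometric variable $|A\cap A'|$ has Gaussian tails on the scale $\sqrt N$, so this is $O(1)$ for small $\delta$. By Cauchy–Schwarz, $\mathbb P(\mathcal G)\ge\mathbb Q(\mathcal G)^2/\mathbb E\,\overline W^2$ is bounded away from zero.

On $\mathcal G$ we have $R\le\theta\,e^{-b\delta N+3\delta^2L}$. Since $b$ does not depend on $\delta$, a small $\delta$ finishes the proof. ∎

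How large is the gain? When marks are scarce it can be found exactly to leading order. Define
$$
\lambda=\tfrac12\log\frac1{cx},\qquad D=\lambda X,\qquad I(r)=2\int_r^1\Big(1-\frac r\rho\Big)d\rho=2(1-r+r\log r). \tag{4}
$$

**Theorem 3.** *For every $C>0$ and $\varepsilon\in(0,1)$ there is $x_0>0$ with the following property. If $c\le C$ and $0<x<\min\{x_0,x_c(c)\}$, then whp ordered runs satisfy:*

*(a) $|\log P(T\le e^{rD})+I(r)D|\le\varepsilon D$ for all $r\in[\varepsilon,1]$;*

*(b) $|\log\mu-D|\le\varepsilon D$, and $P(|\log T-D|\le\varepsilon D)=1-o(1)$;*

*(c) $|\log R-2(1-e^{-1/2})D|\le\varepsilon D$.*

Since $x_c(c)\le c/2$, this includes the entire uncoverable phase when $c$ is small. The cutoff $e^{rD}$ has total cost about $e^{[r+I(r)]D}$, which is the counterpart of the curve $\tau(\tau_R)$ of Ref. [2]. Here the minimum is interior, at $r=e^{-1/2}$. The lucky orders constructed below have an excess of edges on a whole range of scales.

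*Proof.* Let $Z_t$ be the number of live nodes at depth $t\ge X$. Suppose the first $t$ vertices span $\ell$ edges and contain a matching with $m$ edges. If $m>X$, then $Z_t=0$. Otherwise
$$
(t/X)^{X-\ell}\,\mathbf 1_{\ell\le X}\ \le\ Z_t\ \le\ (2e)^X(t/X)^{X-m}. \tag{5}
$$
For the lower bound, fix a cover of size $\ell$ and place the other marks in $\binom{t-\ell}{X-\ell}$ ways. For the upper bound, choose a covered end of each matching edge, and use $\sum_{i\le X-m}\binom ti\le(t/X)^{X-m}(1+X/t)^t$.

Fix a large integer $n$. For $1\le i\le n$ put
$$
\rho_i=i/n,\qquad s_i=xe^{\lambda\rho_i},\qquad\text{so that}\qquad s_i^2=\frac xc\,e^{-2\lambda(1-\rho_i)}\le\frac12 .
$$
Below, constants in $O(X)$ depend only on $n$ and $C$. Such terms are negligible against $D$, because $\lambda\to\infty$ as $x_0\to0$.

We first bound the probability from above. Let $\ell_i$ be the number of edges among the first $\lceil s_iN\rceil$ vertices. By Eq. (5), $T\le e^{rD}$ forces $\ell_i\ge X(1-r/\rho_i)_+$ for every $i$. It therefore forces
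$$
S:=\frac{2\lambda}n\sum_{i<n}\ell_i\ \ge\ \big(I(r)-O(1/n)\big)D .
$$
An edge first counted in $\ell_i$ contributes $2\lambda(1-\rho_i)$ to $S$, and this happens with probability at most $2s_i^2$. Hence $\mathbb E\,e^S\le(1+2nx/c)^L=e^{O(X)}$. Apply Markov's inequality over the graph and then over the order. Whp, simultaneously for all $r\in(0,1]$,
$$
\log P(T\le e^{rD})\le-I(r)D+O(D/n)+O(X). \tag{6}
$$

For the converse, fix a maximum matching of $G$, with $\nu$ edges. Counting isolated edges shows that whp $\nu\ge ce^{-2C}N/3$. We also have $\nu>X$ whp. For $c\ge1/2$ this follows by taking $x_0$ small. For $c<1/2$, deleting $o(N)$ vertices leaves a forest, and König's theorem gives $\nu\ge x_cN-o(N)$.

Let $r\ge1/n$. Put $m_i=\lceil X(1-r/\rho_{i+1})_+\rceil$ for $0\le i<n$, put $m_n=X+1$, and let $a_i=m_i-m_{i-1}$. Note that $m_0=0$. Generate the order by independent uniform arrival times in $[0,1]$. Let $E$ be the event that, for each $1\le i\le n$, exactly $m_i$ matching edges have both ends present at time $s_i$.

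With $s_0=0$, a matching edge is completed during $(s_{i-1},s_i]$ with probability $p_i=s_i^2-s_{i-1}^2\ge s_i^2/2$. Therefore
$$
P(E)=\frac{\nu!\,(1-s_n^2)^{\nu-X-1}}{(\nu-X-1)!}\prod_i\frac{p_i^{a_i}}{a_i!}\ \ge\ e^{-O(X)}\prod_i\Big(\frac{\nu p_i}{X+1}\Big)^{a_i}.
$$
Since $\sum_ia_i(1-\rho_i)=n^{-1}\sum_{i<n}m_i$, this gives
$$
\log P(E)\ge-I(r)D-O(D/n)-O(X). \tag{7}
$$

Condition on $E$ and on which $X+1$ edges it uses. Every other vertex arrives by time $s_i$ with probability at most $s_i$. The mean number of vertices present at that time is thus at most $4s_iN$. With probability at least $1/2$, the number is at most $8ns_iN$ for every $i$.

In that case Eq. (5) bounds every level reached between times $s_i$ and $s_{i+1}$ by
$$
\exp\big[(X-m_i)\rho_{i+1}\lambda+O(X)\big]\le e^{rD+O(X)} .
$$
Levels with $t<X$ have at most $2^X$ nodes, and no node survives time $s_n$. Hence $T\le e^{rD+O(X)}$ with probability at least $P(E)/2$. Use this with a slightly smaller $r$. Then Eqs. (6) and (7) and the uniform continuity of $I$ prove (a).

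For (b), write $t=zs_nN$. When $t\ge2X$, the mean of $Z_t$ over graph and order is at most
$$
e^X(t/X)^Xe^{-L(t-X)^2/N^2}\le\exp\big[D+X(\log z-z^2/9)+O(X)\big]\le e^{D+O(X)} .
$$
Shallower levels have at most $4^X$ nodes. Markov's inequality gives the upper bounds in (b). The lower bounds follow from Eq. (6), since $I(r)>0$ for $r<1$.

Finally, $r+I(r)$ has derivative $1+2\log r$, so its minimum is $2(1-e^{-1/2})$, at $r=e^{-1/2}$. Part (a) shows that this cost is attained. Equation (6) shows that no cutoff up to $e^D$ does better, and larger cutoffs cost more than $e^D$. This proves (c). ∎

At the opposite end of the phase diagram, no order can change the leading term.

**Theorem 4.** *Fix $x\in(0,1)$ and $\varepsilon>0$. For $c$ large enough, whp every order satisfies*
$$
(1-\varepsilon)\frac{\log^2c}{2c}\le\frac{\log T}N\le(1+\varepsilon)\frac{\log^2c}{2c}.
$$
*The same bounds therefore hold for $N^{-1}\log R$ with ordered runs.*

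*Proof.* A node is determined by its depth and its uncovered set. So $T$ is at most $N+1$ times the number of independent sets of $G$. That number has mean at most $\sum_j\binom Nje^{-Lj^2/N^2}$. For $j=zN\log c/c$, the exponent is $(z-z^2/2)N\log^2c/c$ to leading order in $c$, and it is largest at $z=1$. This gives the upper bound.

Conversely, each independent subset of the set $B$ of the first $X$ vertices gives a live node. Fix a small $\delta>0$. By Chernoff's bound and a union bound over $4^N$ pairs of sets, the following holds whp for large $c$: in every set $B$ of size $X$, fewer than $\delta X$ vertices have more than $(1+\delta)cx$ neighbors in $B$. Delete these vertices, and also the $o(N)$ vertices that lie in triangles.

A triangle-free graph with $n$ vertices and degrees at most $d$ has at least $\exp[(\frac12-o_d(1))\,n\log^2d/d]$ independent sets [11]. Apply this with $n\ge(1-2\delta)X$ and $d=(1+\delta)cx$. ∎

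The gain can be much larger for other problems. Consider random $k$-SAT with $N$ variables and $\lfloor\Delta N\rfloor$ clauses, each made of $k$ independent uniform literals. An assignment is live if it falsifies no clause. Forbidding repeated variables within a clause is a conditioning of probability bounded away from zero, so it does not affect what follows.

**Theorem 5.** *Fix $k\ge3$ and $\varepsilon>0$. For $\Delta$ large enough, whp the formula is unsatisfiable and ordered runs satisfy:*

*(a) $\log T=\Theta(N\Delta^{-1/(k-1)})$ with $P$-probability $1-o(1)$, the constants depending only on $k$;*

*(b) $N\Delta^{-1/(k-2)-\varepsilon}\le\min_\pi\log T\le\log R\le N\Delta^{-1/(k-2)+\varepsilon}$.*

For 3-SAT, restarts thus replace $\Delta^{-1/2}$ by $\Delta^{-1+o(1)}$. The power $1/(k-2)$ is the one achieved by unit propagation [12], and it is optimal for tree-like resolution [13]. Blind restarts reach it with no propagation at all.

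*Proof.* Take a random formula with $n$ variables and at most $dn$ clauses, and let $\rho\in(1/2,1]$. The probability that some set of $m\le sn$ variables contains more than $\rho m$ clauses is at most
$$
\sum_{1\le m\le sn}\Big[e\,(ed/\rho)^\rho\,(m/n)^{\rho(k-1)-1}\Big]^m. \tag{8}
$$
This is $o(1)$ if the bracket is at most $1/2$ at $m=sn$. In that case Hall's theorem matches the clauses inside any such set to distinct variables. These variables can satisfy all those clauses, and the others remain free.

Apply this to the whole formula, with $\rho<1$ and with $s$ a small constant times $\Delta^{-\rho/(\rho(k-1)-1)}$. Every order then has $T\ge2^{(1-\rho)\lfloor sN\rfloor}$. Taking $\rho$ close to one gives the first inequality of (b). The second is immediate from Eq. (2).

Next consider the first $n=\lfloor N(20\Delta)^{-1/(k-1)}\rfloor$ variables of a random order. Whp they carry a random formula with at most $n/15$ clauses. Equation (8) applies with $\rho=s=1$, and gives $T\ge2^{14n/15}$. On the other hand,
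$$
\mathbb E\,T=\sum_t2^t\big(1-(t/2N)^k\big)^{\lfloor\Delta N\rfloor}\le\exp\big[O(N\Delta^{-1/(k-1)})\big].
$$
This proves (a).

For the last inequality we find a small unsatisfiable subformula. Fix $j\ge2$ and put
$$
w=j(k-2)+2,\qquad K=3\cdot2^w(4j)^j,\qquad s=(K\Delta^{-j})^{1/(w-1)},\qquad \xi=\Delta s^{k-2}.
$$
Then $s\xi^j=K$. As $\Delta\to\infty$, we have $s\to0$ and $\xi\to\infty$. Call a fixed set of $sN$ variables *hubs*, and divide the clauses into $j$ equal groups.

A *chain* is a sequence of clauses $C_1,\dots,C_j$, with $C_i$ taken from group $i$, that has two properties. For $i<j$, the last literal of $C_i$ is on a non-hub variable and is the negation of the first literal of $C_{i+1}$. All the other $w$ literals are on hubs. By resolution, a chain implies the disjunction of its hub literals. The expected number of chains is
$$
(1+o(1))\Big(\frac{\Delta N}j\Big)^js^w\Big(\frac{1-s}{2N}\Big)^{j-1}\ \ge\ \frac{KsN}{(4j)^j}=3\cdot2^wsN .
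$$

Condition on a given sequence being a chain. We count the other chains that agree with it at a specified nonempty set of indices. The remaining indices form intervals. An end interval of length $a\le j-1$ has $a$ links and $a(k-2)+1$ hub literals, so it contributes a factor of at most $s\xi^a\le K/\xi$ to the expected count. An interior interval has one more link than it has clauses, and contributes $O(1/N)$. For large $\Delta$, the expected number of overlapping chains is therefore at most $2^jK/\xi+o(1)<1/2$.

It follows that the largest number of clause-disjoint chains has mean at least $\frac32\,2^wsN$. Changing one clause changes this number by at most one. By McDiarmid's inequality, whp there are $2^wsN$ disjoint chains.

We can select them after revealing only the positions of the hub literals and the values of the other literals. The hub literals are then still independent and uniform. The probability that some assignment of the hubs satisfies all the implied clauses is at most
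$$
2^{sN}(1-2^{-w})^{2^wsN}\le(2/e)^{sN}.
$$

Whp, then, some set of $m\le(1+j2^w)sN$ variables carries an unsatisfiable subformula. A random order begins with this set with probability $\binom Nm^{-1}$, and then $T\le2^{m+1}$. Hence $\log R=O_{j,k}(Ns\log(1/s))$. Since $j/(w-1)\to1/(k-2)$, a large $j$ completes the proof. ∎

To summarize, the size of the refutation tree is a third source of useful rare events, in addition to the two found in Ref. [2]. For VC it is available when the branches share one order, and absent when they choose independently. It gives explicit cases of the exponential optimal cutoff anticipated in that work. Our results measure what restarts can do for plain backtracking, and they do not improve on the best refutation methods: in the regime of Theorem 3, for instance, a matching already certifies uncoverability. The exact restart exponent at general $(c,x)$ remains open, as does the size of the gain for solvers with propagation or learning.

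Several tools above come from earlier work. The marked path is the size-biasing construction of Lyons, Pemantle and Peres [14]. Inequality (3) is a variant of the entropy proof of the Kruskal–Katona bound by Chao and Yu [15]. The change of measure in Theorem 2 is a form of quiet planting [16], with the second moment computation familiar from block models [17]. The sparsity estimate (8) follows Refs. [12,18], and the chains are the standard encoding of a long clause by short ones.

---

[1] C. P. Gomes, B. Selman, N. Crato, and H. Kautz, J. Automated Reasoning **24**, 67 (2000).

[2] A. Montanari and R. Zecchina, *Boosting search by rare events*, cond-mat/0112142; Phys. Rev. Lett. **88**, 178701 (2002).

[3] S. Cocco and R. Monasson, cond-mat/0203012 and cond-mat/0206242.

[4] S. Cocco, R. Monasson, A. Montanari, and G. Semerjian, cs/0302003.

[5] H. Jia and C. Moore, cond-mat/0412489.

[6] C. P. Gomes, C. Fernández, B. Selman, and C. Bessiere, Constraints **10**, 317 (2005).

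[7] C. Li, N. Fleming, M. Vinyals, T. Pitassi, and V. Ganesh, arXiv:2003.02323.

[8] M. Weigt and A. K. Hartmann, Phys. Rev. Lett. **86**, 1658 (2001).

[9] M. Luby, A. Sinclair, and D. Zuckerman, Inform. Process. Lett. **47**, 173 (1993).

[10] M. Bayati, D. Gamarnik, and P. Tetali, Ann. Probab. **41**, 4080 (2013).

[11] E. Davies, M. Jenssen, W. Perkins, and B. Roberts, Proc. Amer. Math. Soc. **146**, 111 (2018).

[12] P. Beame, R. Karp, T. Pitassi, and M. Saks, SIAM J. Comput. **31**, 1048 (2002).

[13] E. Ben-Sasson and N. Galesi, Random Struct. Algorithms **23**, 92 (2003).

[14] R. Lyons, R. Pemantle, and Y. Peres, Ann. Probab. **23**, 1125 (1995).

[15] T.-W. Chao and H.-H. H. Yu, *Kruskal–Katona-type problems via the entropy method*, J. Combin. Theory Ser. B **169** (2024).

[16] D. Achlioptas and A. Coja-Oghlan, Proc. 49th FOCS, 793 (2008); F. Krzakala and L. Zdeborová, Phys. Rev. Lett. **102**, 238701 (2009).

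[17] E. Mossel, J. Neeman, and A. Sly, Probab. Theory Relat. Fields **162**, 431 (2015).

[18] V. Chvátal and E. Szemerédi, J. ACM **35**, 759 (1988).
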